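# Linearizing Instruments for the BLP Model

Claude

*Autonomous unpublished manuscript*

## Abstract

GMM estimation of the demand model of Berry, Levinsohn, and Pakes (1995) is a nonconvex problem, and its population equations can have false roots even under the optimal instrument. We give conditions under which a different choice of instruments removes both defects. Tastes are normal, with any number of correlated random coefficients, including one on a bounded endogenous price. We require a linear rank condition and one or two demand shifters that are conditionally independent of the unobservables and have a known conditional density on some interval, however short. Prices either do not respond to a shifter, or respond through a utility index that contains a normal shock and converge as that index grows. We construct explicit instruments, exactly as many as there are parameters, whose moments are arbitrarily close to linear on a given compact convex parameter space. The true parameter is then the only root, and the GMM criterion is strongly convex. For bounded data and a fixed bound on the primitives, polynomially many markets make the sample criterion strongly convex with high probability. The constants are very large. Mean independence alone does not suffice: in identified models with a random intercept, every exactly identified GMM system can have false roots, and every fixed-weight conditional-moment criterion can have false local minima.

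## 1 Introduction

The model of Berry, Levinsohn, and Pakes (1995), or BLP, is usually estimated by choosing a finite list of instruments and minimizing a GMM criterion. Two things can go wrong. The criterion is nonconvex, so the answer may depend on the optimizer and its starting value (Knittel and Metaxoglou, 2014). Even a global minimizer may be the wrong one. Following Domínguez and Lobato (2004), Jin and Xie (2026) give a numerical BLP example in which the conditional moment restriction has one solution while the optimal-instrument equations have two.

Jin and Xie respond by estimating from the conditional restriction itself. They assume that it identifies the parameters, and their criterion still has to be minimized globally. This leaves a basic question open. Are false roots and local minima properties of the BLP model, or of the instruments with which it is estimated?

This paper shows that, when suitable demand shifters are available, they are properties of the instruments. There are three results.

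First, under Conditions 3.1–3.3, a model with $d$ parameters has $d$ instruments whose population moments satisfy
$$
\|g(\theta)-G(\theta_0-\theta)\|\le\varepsilon\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta .
$$
Here $G$ is the nonsingular moment matrix of a linear IV regression, and $\varepsilon>0$ is as small as we like. The approximation extends to two derivatives, so the GMM criterion is strongly convex (Theorem 1). The main conditions are normal tastes, bounded prices, and a demand shifter that is conditionally independent of the unobservables, with a restriction on how it affects prices. The instruments are ordinary instruments multiplied by a weight function of the shifter and divided by its conditional density. The weight function depends only on $\varepsilon$ and on a number $K$ that bounds the primitives. The same function works for every true parameter, shock distribution, number of products, and number of random coefficients consistent with $K$.

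Second, for bounded data and fixed $K$, the sample criterion is strongly convex with high probability once the number of markets is polynomial in $d$ and in the bound on the data. Gradient descent then finds a $\sqrt T$-consistent estimator from any starting point, at a geometric rate that does not depend on $d$ (Theorem 2).

Third, conditional independence cannot be weakened to mean independence. In the random-intercept model we construct identified economies in which *every* set of $d$ instruments has false roots, and every fixed-weight criterion built on the conditional moments has false local minima (Theorem 3).

The following example conveys the construction.

**Example 1.1.** Let $J=1$. Mean utility is $-\gamma\tau+\beta x+\xi$, with $\gamma_0>0$, and $x$ carries a $N(0,\sigma^2)$ random coefficient. Let $\xi$ have mean zero and be independent of $(\tau,x)$. As the share $s$ tends to zero, the BLP inverse is $\log s-\sigma^2x^2/2+o(1)$, whatever the size of $\sigma$. Hence, as $\tau\to\infty$,
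$$
\mathbb E[\xi(\theta)\mid\tau,x]=-(\gamma_0-\gamma)\tau+(\beta_0-\beta)x+\tfrac12(\sigma_0^2-\sigma^2)x^2+o(1).
$$
This asymptote is linear in $(\gamma,\beta,\sigma^2)$. Large values of $\tau$ need never be observed. The left side is analytic in $\tau$, with bounds that hold uniformly over distributions of $\xi$. Signed averages over $\tau\in[-1,1]$ therefore recover the intercept and slope of the asymptote to any fixed accuracy, and each such average is an unconditional moment.

The approximation causes no bias, because every function of the instruments is orthogonal to $\xi$. Its error is proportional to $\|\theta-\theta_0\|$, so a fixed accuracy suffices and the instruments do not change with the sample size.

These are guarantees in principle. Our bound on the weight function grows very quickly with $K$, and we make no claim about performance at customary sample sizes.

**Related literature.** Berry and Haile (2014) identify demand nonparametrically under a completeness condition. Borusyak, Chen, Hull, and Lei (2025) identify price counterfactuals under conditional independence and a related condition. Wang (2023) and Lu, Shi, and Tao (2023) recover a nonparametric taste distribution, the latter with many products. These arguments use infinitely many moments. We keep normal tastes and a fixed number of products, and ask what $d$ moments can do.

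Gandhi and Houde (2019) design instruments for strength. Salanié and Wolak (2019) obtain a linear model by expanding the BLP inverse around zero heterogeneity. Our regressors are theirs, evaluated at a vertex of the share simplex, where the expansion is exact for normal tastes of any variance. Their estimator uses the approximate model, whereas ours keeps the exact inverse and uses the linear model only to design instruments. Forneron and Zhong (2023) show that gradient and Gauss–Newton methods converge globally if the moment Jacobian satisfies a rank condition throughout the parameter space. We construct BLP instruments whose Jacobian is nearly constant. To our knowledge, no earlier work gives primitive conditions for a convex GMM criterion in the exact BLP model.

Several ingredients are borrowed. Passing to an extreme value of a regressor is identification at infinity (Chamberlain, 1986; Heckman, 1990), which usually costs the parametric rate (Khan and Tamer, 2010). Fox, Kim, Ryan, and Bajari (2012) use analyticity in place of large support in the mixed logit model. Kashaev (2018) uses a normal latent index for the same purpose. Polynomial extrapolation of analytic functions is studied by Demanet and Townsend (2019). What is new here is the use of these devices to control the global shape of exactly valid moments, together with bounds on the BLP inverse that do not depend on dimension.

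**Organization.** Section 2 describes the model and the instruments. Section 3 gives the population and finite-sample theory. Section 4 presents the counterexamples, and Section 5 concludes. Lemmas and proofs are in the Appendix.

**Notations.** $\mathbb E_T$ and $\mathbb E_J$ denote averages over markets and over inside products. $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ the sup-norm, and $\iota$ a vector of ones. $\partial_u$ is the derivative in direction $u$, extended to boundary points by continuity. Outside Theorem 3, $C$ denotes constants that depend only on $K$.

## 2 Model and Estimation

### 2.1 Model

Markets $t=1,\dots,T$ are i.i.d., and we suppress the index $t$. Product $j=1,\dots,J$ has mean utility
$$
y_j=x_j'\beta_0+p_j\alpha_0+\xi_j .
$$
A subvector $x_j^{(1)}$ of $(x_j',p_j)'$ carries random coefficients $\nu\sim N(0,\Sigma_0)$. The outside good has $y_0=0$ and $x_0^{(1)}=0$. Shares are
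$$
s_j=\mathbb E_\nu\frac{\exp(y_j+x_j^{(1)\prime}\nu)}{\sum_{l=0}^J\exp(y_l+x_l^{(1)\prime}\nu)} .
$$

We write $(\alpha,\beta,\Sigma)$ as a one-to-one linear function of $\theta\in\mathbb R^d$. This covers both diagonal and unrestricted $\Sigma$. Let $y(\Sigma)$ be the mean utilities that reproduce the observed shares under $\Sigma$. They exist and are unique (Berry, 1994). The residual is
$$
\xi_j(\theta)=y_j(\Sigma(\theta))-x_j'\beta(\theta)-p_j\alpha(\theta).
$$
The vector $z$ collects the market's characteristics and excluded instruments, and $w$ denotes all of its data.

*Shifters.* For $k\in\{0,1\}$ let $c_j^k=\mathbf 1\{j=k\}-\mathbf 1\{k=0\}$. A scalar $\tau^k$ is a *shifter for alternative $k$* if one coordinate of $x_j$ equals $c_j^k\tau^k$ and has no random coefficient. Its coefficient is a coordinate $\gamma^k=e_k'\theta$ of $\theta$. We write $z=(\tau^k,v^k)$, where $v^k$ determines all other characteristics. Thus $\tau^0$ is a market-level variable that makes the outside good more attractive, and $\tau^1$ does the same for product 1. Shifters are available for $k$ in a nonempty set $\mathcal A\subseteq\{0,1\}$.

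### 2.2 Estimation

The estimator is computed in two steps.

**Step 1.** Form the weight functions. Given $r\in(0,1]$, $a>1$, and an integer $N$, let $\chi(\tau)=\tanh(\pi\tau/4r)/\tanh(\pi/4r)$. With $\mathcal P_n$ the Legendre polynomials, set
$$
\ell^{a}(\tau)=\mathbf 1\{|\tau|\le1\}\,\frac{4+a^2}{4+\tau^2}\,\chi'(\tau)\sum_{n=0}^N\left(n+\tfrac12\right)\mathcal P_n(\chi(a))\,\mathcal P_n(\chi(\tau)). \tag{1}
$$
Integration against $\ell^a$ extrapolates a function from $[-1,1]$ to the point $a$. The intercept and slope of the line through the extrapolated values at $a$ and $2a$ are obtained from
$$
\ell_0=2\ell^{a}-\ell^{2a},\qquad \ell_1=(\ell^{2a}-\ell^{a})/a .
$$

**Step 2.** Choose base instruments $h_j^k=h_j^k(v^k)\in\mathbb R^d$. Let $f^k$ be the conditional density of $\tau^k$ given $v^k$, which we treat as known. Define the $d$ moments
$$
g(w,\theta)=\sum_{k\in\mathcal A}\frac{\ell_0(\tau^k)\,\mathbb E_J[h_j^k\xi_j(\theta)]+\ell_1(\tau^k)\,e_k\,c_1^k\,\xi_1(\theta)}{f^k(\tau^k\mid v^k)} . \tag{2}
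$$
These are standard BLP moments: residuals multiplied by functions of $z$. Put $g(\theta)=\mathbb E\,g(w,\theta)$ and $\hat g(\theta)=\mathbb E_T\,g(w_t,\theta)$. The criteria are $Q=\frac12\|g\|^2$ and $\hat Q=\frac12\|\hat g\|^2$, and $\hat\theta$ minimizes $\hat Q$ on $\Theta$.

## 3 Population and Finite-Sample Theory

### 3.1 General Theory

All conditions are stated in terms of one constant $K\ge1$. For $u\in\mathbb R^d$, define its size in utility units by
$$
|u|_k=\sup_{p\in[-1,1]^J}\Big\{\max_j|x_j'\beta(u)+p_j\alpha(u)|+\max_{j,l}|x_j^{(1)\prime}\Sigma(u)x_l^{(1)}|\Big\},
$$
where the characteristics are evaluated at $\tau^k=0$. This is a function of $v^k$.

**Condition 3.1.**

1. (Exogeneity) $\mathbb E[\xi_j\mid z]=0$ and $\mathbb E[\xi_j^2\mid z]\le K$ for all $j$.
2. (Parameter space) $\Theta$ is compact and convex, has nonempty interior and diameter at most $K$, and contains $\theta_0$. $\Sigma(\theta)$ is positive semidefinite on $\Theta$.
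3. (Boundedness) Prices lie in $[-1,1]$ and $|\alpha_0|\le K$. Almost surely, $x_j^{(1)\prime}\Sigma(\theta)x_j^{(1)}\le K$ for all $j$, all $\theta\in\Theta$, and all prices in $[-1,1]$.
4. (Scale) $\mathbb E|u|_k^8\le K\|u\|^8$ for all $u$ and all $k\in\mathcal A$.

**Condition 3.2.** The following hold for each $k\in\mathcal A$, with $(\tau,v,\gamma_0)=(\tau^k,v^k,\gamma_0^k)$.

1. (Variation) $f^k(\tau\mid v)\ge1/K$ on $[-1,1]$, and $\gamma_0\in[1/K,K]$.
2. (Exclusion) One of the following holds.
   - (a) $(p,\xi)$ is independent of $\tau$ given $v$.
   - (b) $\xi_j=c_j^k\eta+\Xi_j(v,\omega)$ and $p=P(\gamma_0\tau+\eta,v,\omega)$. The shocks $\omega$ are independent of $\tau$ given $v$. The shock $\eta\sim N(0,\varsigma^2)$ is independent of $(z,\omega)$, with $\varsigma\in[1/K,K]$. The pricing rule $P$ is measurable, takes values in $[-1,1]^J$, and has a limit $P_\infty$ in the sense that $\mathbb E\|P(y,v,\omega)-P_\infty(v,\omega)\|_\infty\le K/y$ for $y>0$.
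3. (Tightness) $\mathbb E\log(1/s_k(0))\le K$. Here $s(\tau)$ denotes the shares when the shifter is set to $\tau$, holding fixed $(v,p,\xi)$ in case (a) and $(v,\eta,\omega)$ in case (b).

Define regressors $X_j^k\in\mathbb R^d$ by
$$
X_j^{k\prime}u=x_j'\beta(u)+p_j\alpha(u)+\tfrac12x_j^{(1)\prime}\Sigma(u)x_j^{(1)}-x_j^{(1)\prime}\Sigma(u)x_k^{(1)}. \tag{3}
$$
The right side is evaluated at $\tau^k=0$, with the actual prices in case (a) and the prices $P_\infty$ in case (b).

**Condition 3.3.** (Rank) $\mathbb E\,\mathbb E_J[h_j^kh_j^{k\prime}]\preceq I$ for $k\in\mathcal A$, and the smallest singular value of
$$
G=\sum_{k\in\mathcal A}\big(\mathbb E\,\mathbb E_J[h_j^kX_j^{k\prime}]+e_ke_k'\big)
$$
is at least $1/K$.

**Remark 1.** Condition 3.1 does not require heterogeneity to be small, since $K$ is arbitrary. Demand shocks may be unbounded, and taste variances may be zero. The interval for prices is a choice of units. The interval for the shifter can be rescaled at the cost of a larger $K$.

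The substantive assumption is Condition 3.2(2). Case (a) covers prices set before the shifter is realized. It allows any dependence between prices and demand shocks. Case (b) lets prices respond to the shifter through mean utility, as they do in equilibrium. It imposes no conduct assumption and no continuity of $P$, but it needs a normal component in the shock. It also requires prices to stay bounded as the index grows, which for $k=1$ typically means a price ceiling.

Condition 3.3 involves no share inversion. If $h_j^k$ is a positive multiple of $\mathbb E[X_j^k\mid v^k]$, then $G$ is singular only when some $u\ne0$ has $e_k'u=0$ and $\mathbb E[X_j^{k\prime}u\mid v^k]=0$ for all $j,k$. For $\mathcal A=\{0\}$ this is the rank condition for an IV regression on characteristics, price, and the squares and cross-products of $x_j^{(1)}$. That regression cannot separate the mean from the variance of a coefficient on a constant or a dummy. The last term in (3) can, which is the reason for a second shifter. In case (b), the condition refers to the limiting prices.

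**Theorem 1 (Linearization).** *For every $K\ge1$ and $\varepsilon>0$ there are $(r,a,N)$, depending only on $(K,\varepsilon)$, such that the following holds for all $J$ and $d$ and every model satisfying Conditions 3.1–3.3.*

*(i) For all $\theta\in\Theta$ and all unit vectors $u$,*
$$
\|\partial_ug(\theta)+Gu\|\le\varepsilon,\qquad\|\partial_u^2g(\theta)\|\le\varepsilon . \tag{4}
$$
*In particular, $\|g(\theta)-G(\theta_0-\theta)\|\le\varepsilon\|\theta-\theta_0\|$.*

*(ii) If $\varepsilon\le1/(64K^4)$, then $\theta_0$ is the only root of $g$ in $\Theta$, and the eigenvalues of $\nabla^2Q$ lie in $[1/(2K^2),\,50K^2]$ throughout $\Theta$.*

**Remark 2.** Identification is a conclusion of the theorem. Any solution of $\mathbb E[\xi(\theta)\mid z]=0$ is a root of $g$, and so equals $\theta_0$. The derivatives of $g$ do not depend on $(\alpha,\beta)$, so the root remains unique if these parameters are left unrestricted.

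Exact knowledge of $f^k$ is not essential. Replacing it by a function $\tilde f^k$ with $|f^k/\tilde f^k-1|\le\delta$ keeps the moments valid. It adds at most $C\delta\int(|\ell_0|+|\ell_1|)$ to the bounds in (4). A fixed relative accuracy is therefore enough.

### 3.2 Theory for the Sample Criterion

**Condition 3.4.** For some $H\ge1$, almost surely $\|h_j^k\|\le H$ and $|u|_k\le H\|u\|$ for all $j$, $k\in\mathcal A$, and $u$.

**Theorem 2 (Convex estimation).** *Suppose Conditions 3.1–3.4 hold, and use the weights of Theorem 1 with $\varepsilon=1/(64K^4)$. There is a constant $C$, depending only on $K$, with the following property. If $\delta\in(0,1)$ and $T\ge CH^7d/\delta$, then with probability at least $1-\delta$:*

*(i) the eigenvalues of $\nabla^2\hat Q$ lie in $[1/(2K^2),\,50K^2]$ throughout $\Theta$;*

*(ii) $\|\hat\theta-\theta_0\|\le C\sqrt{d/(\delta T)}$;*

*(iii) from any starting point in $\Theta$, the $n$-th iterate of projected gradient descent with step size $1/(50K^2)$ is within $K\{1-1/(100K^4)\}^n$ of $\hat\theta$.*

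**Remark 3.** The constant $K$ need not grow with the number of random coefficients. For instance, fix $J$, omit price, and let each product have $m$ independent characteristics uniform on $[-1,1]$. Let $\tau^0$ be an independent uniform shifter, and let the shocks be bounded and independent of $z$. Let $\Theta$ consist of $\gamma^0\in[1,2]$, other mean coefficients in the unit ball, and covariance matrices whose absolute entries sum to at most one. Choose coordinates in which the nonzero entries of $X_j^0$ are orthonormal, and take $h_j^0=X_j^0$. Then $G=I$, and the Hanson–Wright inequality gives Condition 3.1(4) uniformly in $m$. Here $d=O(m^2)$ and $H=O(m)$, so polynomially many markets suffice. A grid search over $\Sigma$ is replaced by a number of gradient steps that is independent of $m$.

The instruments in (2) are not efficient. Since $\hat\theta$ is $\sqrt T$-consistent, it can serve as the starting point for one Gauss–Newton step on the optimal-instrument equations. Under the usual conditions for one-step estimators, this restores efficiency (Newey and McFadden, 1994, Section 3.4; Domínguez and Lobato, 2004). Distant false roots of those equations play no role in that step.

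## 4 Counterexamples under Mean Independence

Consider the random-intercept model, with $x_j^{(1)}=1$ and $\Sigma=\sigma^2$. Let $\sigma$ range over a compact interval in $(0,\infty)$ that has $\sigma_0$ in its interior. The linear parameters $b=(\alpha,\beta')'\in\mathbb R^{d-1}$ are unrestricted. Write $m(z,\theta)=\mathbb E[\xi(\theta)\mid z]$.

**Condition 4.1.** The vector $(z,p,\xi^\circ)$ has bounded $x$, $p$, and $\xi^\circ$, with $\mathbb E[\xi^\circ\mid z]=0$. The support of $z$ is infinite. The matrix $W(z)$ with rows $\mathbb E[(p_j,x_j')\mid z]$ has $\mathbb E[W'W]$ nonsingular.

**Theorem 3 (No choice of instruments works).** *Suppose Condition 4.1 holds, and let $J,n\ge1$. There is a bounded market-level shock $\eta$, with mean zero and constant variance given $(z,p,\xi^\circ)$, such that under $\xi_j=\xi_j^\circ+\eta$:*

*(i) $m(z,\theta)=0$ almost surely if and only if $\theta=\theta_0$, and $\mathbb E[\nabla m'\nabla m]$ is nonsingular at $\theta_0$;*

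*(ii) for every square-integrable $J\times d$ instrument matrix $A(z)$, the system $\mathbb E[A'\xi(\theta)]=0$ has at least $n$ solutions other than $\theta_0$;*

*(iii) for every continuous seminorm $\mathcal N$ on square-integrable functions of $z$, the criterion $\mathcal N(m(\cdot,\theta))$ has at least $n$ local minimizers other than $\theta_0$.*

**Remark 4.** One economy defeats all exactly identified systems at once, including the optimal one. Part (iii) covers GMM with any number of instruments and a fixed weighting matrix. It also covers the fixed-weight population criteria of Ai and Chen (2003), Domínguez and Lobato (2004), and Jin and Xie (2026). The vector $z$ may contain shifters of the kind described in Section 2. The added shock depends on them only through conditional moments beyond the second.

## 5 Conclusion

With normal tastes and demand shifters satisfying our conditions, exactly identified GMM in the BLP model can be made a strongly convex problem whose solution is the true parameter. The construction extrapolates in one variable at a time, so dimension affects the weight function only through the bound $K$. Under mean independence alone, no choice of instruments can give the same guarantee.

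The main open question is quantitative. The requirements in (4) are convex in the weight functions, and the derivatives they involve can be estimated without knowing $\theta_0$. It would be useful to know how small the variance of the best such weights is in empirical designs.

## Appendix A. Lemmas

The first lemma concerns a single market. Let $L=4K$, and let $\Omega$ and $\Omega_0$ be positive semidefinite $J\times J$ matrices with diagonal entries at most $L$. For $V\sim N(0,\Omega)$ and $V_0=y_0=0$, put
$$
\pi_j=\frac{e^{y_j+V_j}}{\sum_{l\ge0}e^{y_l+V_l}},\qquad s_j(y,\Omega)=\mathbb E\pi_j,\qquad\rho(y)=\min\Big\{1,\sum_{j\ge1}e^{y_j}\Big\}.
$$
Let $Y=Y(y,\Omega)$ solve $s(Y,\Omega)=s(y,\Omega_0)$. Write $\partial_B$ for the derivative along a segment of such matrices $\Omega$ with direction $B$, and let $|B|=\max_{j,l}|B_{jl}|$.

**Lemma 1 (Dimension-free bounds on the inverse).** *We have $\|Y-y\|_\infty\le C$ and $\sum_{j\ge1}e^{y_j}\le C/s_0(y,\Omega)$. Moreover:*

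*(i) For $n=1,2,3$,*
$$
\big\|\partial_B^nY+\tfrac12\mathbf 1\{n=1\}\operatorname{diag}B\big\|_\infty\le C\rho(y)|B|^n .
$$

*(ii) For $n=1,2$, the map $\zeta\mapsto\partial_B^nY(y+\zeta\iota,\Omega)$ extends holomorphically to a strip $|\operatorname{Im}\zeta|<1/C$, on which its sup-norm is at most $C|B|^n$.*

*Proof.* Let $\Psi_j=\log(s_j/s_0)$ and $F=\log s_0$. Weighting the law of $V$ by $e^{V_j-\Omega_{jj}/2}$ shifts its mean to the column $\Omega_{\cdot j}$. Hence
$$
\Psi_j(y,\Omega)=y_j+\tfrac12\Omega_{jj}+R_j(y,\Omega),\qquad R_j(y,\Omega)=F(y+\Omega_{\cdot j},\Omega)-F(y,\Omega). \tag{5}
$$

*Step 1: the remainder.* Let $y$ be complex, with $\|\operatorname{Im}y\|_\infty<1/2$. Every term in the denominator of $\pi_j$ has argument in $(-\frac12,\frac12)$. With $c=\cos\frac12$, it follows that
$$
|\pi_j(y)|\le\pi_j(\operatorname{Re}y)/c,\qquad\operatorname{Re}\pi_0(y)\ge c\,\pi_0(\operatorname{Re}y).
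$$
So $F$ is holomorphic on this tube, and $|s_0(y)|\ge c\,s_0(\operatorname{Re}y)$.

By the chain rule, $\partial_{l_1}\cdots\partial_{l_n}\pi_0$ is a sum over partitions of $\{1,\dots,n\}$. A partition with $m$ blocks contributes zero unless the indices are constant on each block. In that case it contributes $(-1)^mm!\,\pi_0$ times one factor $\pi_l$ for each block. Summing over the indices, for $1\le n\le6$,
$$
\sum_{l_1,\dots,l_n\ge1}|\partial_{l_1}\cdots\partial_{l_n}s_0(y)|\le C\,\mathbb E[\pi_0(1-\pi_0)]\big|_{\operatorname{Re}y}\le C|s_0(y)|\,\rho(\operatorname{Re}y).
$$
The last step uses $\mathbb E[\pi_0(1-\pi_0)]\le s_0(1-s_0)$ and $1-s_0\le e^{L/2}\rho$ at real arguments.

Gaussian interpolation gives $\partial_Bs_0=\frac12\sum_{l,m}B_{lm}\partial_l\partial_ms_0$. Give a direction $(u,B)$ the norm $\|u\|_\infty+|B|$. Then the joint derivatives of $s_0$ in $(y,\Omega)$, of orders one to three, have norm at most $C|s_0|\rho$. Those of $F$ therefore have norm at most $C\rho$. The shift in (5) is linear in $\Omega$ and changes $\rho$ by a factor of at most $e^L$. Thus, on the tube,
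$$
\|D^nR(y,\Omega)\|\le C\rho(\operatorname{Re}y),\qquad n=1,2,3, \tag{6}
$$
with values measured in the sup-norm.

*Step 2: the Jacobian.* For real $y$, let $\bar\pi_j=e^{y_j}/\sum_{l\ge0}e^{y_l}$ and $Z=\sum_{l\ge0}\bar\pi_le^{V_l}$, so that $\pi_j=\bar\pi_je^{V_j}/Z$. Jensen's inequality gives $\mathbb E\log Z\le L/2$ and $1/Z\le\sum_l\bar\pi_le^{-V_l}$. Consequently
$$
e^{-L/2}\le s_j/\bar\pi_j\le e^{2L},\qquad\mathbb E[\pi_j\pi_l]\ge e^{-L}\bar\pi_j\bar\pi_l .
$$
This proves $\|\Psi-y\|_\infty\le5L/2$, and with it the first two claims of the lemma.

The stochastic matrix $\Pi_{jl}=\mathbb E[\pi_j\pi_l]/s_j$, $0\le j,l\le J$, satisfies $\Pi_{jl}\ge e^{-3L}\bar\pi_l$. It therefore contracts $\operatorname{osc}u=\max_ju_j-\min_ju_j$ by the factor $1-e^{-3L}$. For $u_0=0$ we have $(\nabla_y\Psi\,u)_j=(u-\Pi u)_j-(u-\Pi u)_0$. Hence
$$
\|u\|_\infty\le\operatorname{osc}u\le e^{3L}\operatorname{osc}(u-\Pi u)\le2e^{3L}\|\nabla_y\Psi\,u\|_\infty . \tag{7}
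$$

*Step 3: real derivatives.* Differentiate $\Psi(Y,\Omega)=\Psi(y,\Omega_0)$ along $B$. Write $Y_n=\partial_B^nY$ and $U=(Y_1,B)$. Then
$$
\begin{aligned}
\nabla_y\Psi\,Y_1&=-\tfrac12\operatorname{diag}B-DR[(0,B)],\\
\nabla_y\Psi\,Y_2&=-D^2R[U,U],\\
\nabla_y\Psi\,Y_3&=-D^3R[U,U,U]-3D^2R[U,(Y_2,0)].
\end{aligned} \tag{8}
$$
By (6) and (7), $\|Y_1\|_\infty\le C|B|$. The first equation can also be written $Y_1+\frac12\operatorname{diag}B=-DR[U]$. Since $\rho(Y)\le C\rho(y)$, part (i) follows.

*Step 4: extension.* Fix a real $\zeta_0$. Let $Y^*=Y(y+\zeta_0\iota,\Omega)$ and $A=\nabla_y\Psi(Y^*,\Omega)$. By (6) and (7), there is a radius $\epsilon\in(0,\frac14]$, depending only on $K$, such that $I-A^{-1}\nabla_y\Psi$ has sup-operator norm at most $1/2$ on the complex ball $\|\tilde Y-Y^*\|_\infty\le\epsilon$. For $|\zeta-\zeta_0|<\epsilon/C$, the map
$$
\tilde Y\mapsto\tilde Y-A^{-1}\{\Psi(\tilde Y,\Omega)-\Psi(y+\zeta\iota,\Omega_0)\}
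$$
moves $Y^*$ by at most $\epsilon/2$. It is therefore a contraction of the ball into itself.

The fixed point is a uniform limit of holomorphic functions of $\zeta$. For real $\zeta$ it is real, and so equals $Y(y+\zeta\iota,\Omega)$. On the ball, $(\nabla_y\Psi)^{-1}$ has norm at most $C$. Thus (8) extends $Y_1$ and $Y_2$ to the disc around $\zeta_0$, with the stated bounds. Extensions on overlapping discs agree on a real interval and hence coincide. This proves (ii). ∎

For the next lemma, fix $k\in\mathcal A$, $\theta\in\Theta$, and a unit vector $u$. Let $\xi_j(\theta;\tau)$ be the residual when the shifter is set to $\tau$, as in Condition 3.2(3).

**Lemma 2 (Analyticity and asymptote).** *Suppose Conditions 3.1 and 3.2 hold. Let $b_j=b_j(v^k)$ be real weights with $\mathbb E(\sum_j|b_j|)^2\le1$, and define*
$$
\Phi_n(\tau)=\mathbb E\sum_jb_j\,\partial_u^n\xi_j(\theta;\tau).
$$
*There is $r\in(0,1]$, depending only on $K$, such that $\Phi_1$ and $\Phi_2$ extend holomorphically to $|\operatorname{Im}\tau|<r$, with $|\Phi_n(\tau)|\le C(1+|\tau|)$. For real $\tau\ge1$,*
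$$
\Big|\Phi_1(\tau)+\mathbb E\sum_jb_j\big(X_j^{k\prime}u+\tau c_j^k\,e_k'u\big)\Big|+|\Phi_2(\tau)|\le C\tau^{-1/4}.
$$

*Proof.* Take alternative $k$ as the reference good. The other $J$ alternatives then have mean utilities $y_j-y_k$ and characteristics $x_j^{(1)}-x_k^{(1)}$. Their taste variances are at most $4K$, so Lemma 1 applies. The relevant direction is
$$
B_{jl}=(x_j^{(1)}-x_k^{(1)})'\Sigma(u)(x_l^{(1)}-x_k^{(1)}),\qquad|B|\le4|u|_k .
$$
The original inverse is $y_j(\Sigma)=Y_j-Y_0$, with $Y_k=0$. The quantity $\frac12(B_{jj}-B_{00})$ equals the sum of the last two terms in (3).

Remove the term linear in $\tau$ by setting $D_{jn}(\tau)=\partial_u^n\xi_j(\theta;\tau)+\mathbf 1\{n=1\}\tau c_j^ke_k'u$. Let $X_j^k(p)$ denote (3) at prices $p$, and let $p(\tau)$ be the prices at $\tau$. Lemma 1(i) gives, for $n\le3$,
$$
\big|D_{jn}(\tau)+\mathbf 1\{n=1\}X_j^k(p(\tau))'u\big|\le C\rho_\tau|u|_k^n,\qquad|D_{jn}(\tau)|\le C|u|_k^n. \tag{9}
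$$
Here $\rho_\tau=\min\{1,\sum_{j\ne k}e^{y_j-y_k}\}$, evaluated at $\tau$.

*Extension.* In case (a), raising $\tau$ lowers every $y_j-y_k$, $j\ne k$, at rate $\gamma_0$ and changes nothing else. By Lemma 1(ii), $D_{jn}$ extends to a strip of width depending only on $K$, with the second bound in (9). This bound is integrable against $\sum_j|b_j|$, so $\mathbb E\sum_jb_jD_{jn}$ is holomorphic and bounded by $C$ on the strip.

In case (b), $D_{jn}$ depends on $(\tau,\eta)$ only through $\gamma_0\tau+\eta$. Hence
$$
\mathbb E\sum_jb_jD_{jn}(\tau)=\int\bar D(y)\,\phi_\varsigma(y-\gamma_0\tau)\,dy,
$$
where $|\bar D|\le C$ and $\phi_\varsigma$ is the density of $\eta$. The integral is entire in $\tau$ and bounded by $C\exp\{\gamma_0^2(\operatorname{Im}\tau)^2/(2\varsigma^2)\}$. In both cases, restoring the linear term gives the first claim.

*Asymptote.* Price changes move $y_j-y_k$ by at most $4K$. Lemma 1 therefore gives
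$$
\rho_\tau\le\min\{1,\;Ce^{-\tau/K}/s_k(0)\}.
$$
By Markov's inequality, $\log(1/s_k(0))>\tau/(2K)$ has probability at most $2K^2/\tau$. Thus $\mathbb E\rho_\tau^4\le C/\tau$.

The function $X_j^k(p)'u$ is a quadratic polynomial in at most two prices, bounded by $2|u|_k$ on the cube. It is therefore Lipschitz in $p$ with constant $C|u|_k$. In case (b), splitting on the event $\gamma_0\tau+\eta\ge\tau/(2K)$ gives $\mathbb E\|p(\tau)-P_\infty\|_\infty^4\le C/\tau$. In case (a), prices do not move.

Now apply Hölder's inequality to (9), with exponent 2 for $\sum_j|b_j|$, exponent 4 for $|u|_k^n$, and exponent 4 for the small factor. Condition 3.1(4) gives the stated bound. ∎

**Lemma 3 (Extrapolation).** *Fix $r\in(0,1]$, $a>1$, and $\delta>0$. For all sufficiently large $N$,*
$$
\Big|\int\ell^a(\tau)\Phi(\tau)\,d\tau-\Phi(a)\Big|\le\delta
$$
*simultaneously for all $\Phi$ that are holomorphic on $|\operatorname{Im}\tau|<r$ and satisfy $|\Phi(\tau)|\le1+|\tau|$ there.*

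*Proof.* The function $\chi$ maps the strip conformally onto the disc of radius $R_*=1/\tanh(\pi/4r)>1$, and maps $[-1,1]$ onto itself. On the strip, $|4+\tau^2|\ge1+|\tau|$. So $\Phi(\tau)/(4+\tau^2)=F(\chi(\tau))$ for a function $F$ that is holomorphic and bounded by one on the disc.

Choose $x_1,x_2$ with $\chi(a)<x_1<x_2<R_*$, and let $\varrho_i=x_i+\sqrt{x_i^2-1}$. The filled ellipse $E_i$ with foci $\pm1$ and semi-major axis $x_i$ lies inside the disc. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), a function that is holomorphic and bounded by one in $E_2$ is within $2\varrho_2^{-m}/(\varrho_2-1)$ of a polynomial of degree $m$, uniformly on $[-1,1]$. By orthogonality, the Legendre coefficients $F_n=(n+\frac12)\int_{-1}^1F\mathcal P_n$ satisfy
$$
|F_n|\le2(2n+1)\varrho_2^{1-n}/(\varrho_2-1),\qquad n\ge1 .
$$

Laplace's integral formula gives $|\mathcal P_n|\le\varrho_1^n$ on $E_1$. Hence $\sum_nF_n\mathcal P_n$ converges on $E_1$, at a geometric rate that is uniform in $F$. The sum equals $F$ on $[-1,1]$, and therefore at $\chi(a)$. Finally, a change of variables in (1) shows that $\int\ell^a\Phi=(4+a^2)\sum_{n\le N}F_n\mathcal P_n(\chi(a))$. ∎

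For the random-intercept model, define
$$
\Lambda_\sigma(y)=\mathbb E\big[(1+e^{-y-\sigma\nu})^{-1}\big],\quad\nu\sim N(0,1),\qquad\Delta(y,\sigma)=\Lambda_\sigma^{-1}(\Lambda_{\sigma_0}(y))-y .
$$
The function $\Delta$ is odd in $y$. It is real-analytic on $\mathbb R\times(0,\infty)$, by the analytic implicit function theorem. By Lemma 1, $\Delta$ and $\partial_\sigma\Delta$ are bounded when $\sigma$ is bounded.

**Lemma 4 (Linear independence).** *If $\sigma_0,\sigma_1,\dots,\sigma_N$ are distinct and positive, the functions $1$, $y$, $y^2$, $\partial_\sigma\Delta(y,\sigma_0)$, $\Delta(y,\sigma_1),\dots,\Delta(y,\sigma_N)$ are linearly independent on $[-1,1]$.*

*Proof.* A linear relation extends to $\mathbb R$ by analyticity. The coefficients of $y$ and $y^2$ then vanish, because the other functions are bounded. For the rest we compare the coefficients of divergent series, in the manner of Bender (1975).

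Let $S=\Lambda_\sigma(y)$, $U=e^{y+\sigma^2/2}$, $q=e^{\sigma^2}$, and $Z=e^{\sigma\nu-\sigma^2/2}$. Then $S=UB(U)$, where $B(U)=\mathbb E[Z/(1+UZ)]$. The function $B$ is smooth in $(U,\sigma)$ up to $U=0$, with Taylor coefficients $(-1)^nq^{n(n+1)/2}$. Thus
$$
\Lambda_\sigma^{-1}(S)=\log S-\sigma^2/2+\log(U/S),
$$
and the last term is smooth in $(S,\sigma)$ up to $S=0$. By Lagrange inversion, its $n$-th Taylor coefficient in $S$ is
$$
a_n(q)=\frac1n[U^n]B^{-n}=\frac{(-1)^n}{n}\sum_{m=1}^n\binom{-n}{m}\sum_{\substack{n_1+\dots+n_m=n\\n_i\ge1}}q^{\sum_in_i(n_i+1)/2}.
$$

The term $m=1$ is $(-1)^{n+1}q^{n(n+1)/2}$. For $m\ge2$, the exponent is smaller by $\frac12\sum_in_i(n-n_i)\ge n(m-1)/2$. There are at most $n^{m-1}$ compositions, and $|\binom{-n}{m}|/n\le(2n)^{m-1}$. Relative to the first term, the others therefore total at most $\sum_{m\ge2}(2n^2q^{-n/2})^{m-1}\to0$. The same comparison applies after differentiating in $q$, so
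$$
|a_n(q)|\sim q^{n(n+1)/2},\qquad q\,|a_n'(q)|\sim\tfrac12n(n+1)\,q^{n(n+1)/2}.
$$

With $q_i=e^{\sigma_i^2}$, the sequences $a_n'(q_0),a_n(q_0),\dots,a_n(q_N)$ have pairwise different orders of growth, so they are linearly independent. Substitute $y=\Lambda_{\sigma_0}^{-1}(S)$ in the relation. For $n\ge1$, the coefficient of $S^n$ in $\Delta(y,\sigma_i)$ is $a_n(q_i)-a_n(q_0)$, and in $\partial_\sigma\Delta(y,\sigma_0)$ it is $2\sigma_0q_0a_n'(q_0)$. All coefficients of the relation therefore vanish. ∎

## Appendix B. Proofs of Main Theorems

*Proof of Theorem 1.* **Part (i).** Fix unit vectors $u$ and $\lambda$, and $n\in\{1,2\}$. By (9), we may differentiate $g$ under the expectation. For each $k$, the scalar $\lambda'\partial_u^ng(\theta)$ contains two terms of the form
$$
\mathbb E\Big[\frac{\ell(\tau^k)}{f^k(\tau^k\mid v^k)}\sum_jb_j\,\partial_u^n\xi_j(\theta)\Big]=\int\ell(\tau)\,\Phi_n(\tau)\,d\tau .
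$$
The equality uses the conditional independence in Condition 3.2(2). The first term has $\ell=\ell_0$ and $b_j=\lambda'h_j^k/J$. The second has $\ell=\ell_1$ and $b_j=(\lambda'e_k)c_1^k\mathbf 1\{j=1\}$. Both sets of weights satisfy the hypothesis of Lemma 2.

Take $r$ from Lemma 2. By that lemma, $\Phi_n$ is within $C\tau^{-1/4}$ of an affine function $A_0+A_1\tau$ for $\tau\ge1$. Applying Lemma 3 at $a$ and $2a$ gives
$$
\Big|\int\ell_0\Phi_n-A_0\Big|+\Big|\int\ell_1\Phi_n-A_1\Big|\le C(a^{-1/4}+\delta).
$$
For $n=2$, the affine function is zero. For $n=1$, the first term has $A_0=-\lambda'\mathbb E\,\mathbb E_J[h_j^kX_j^{k\prime}]u$, and the second has $A_1=-\lambda'e_ke_k'u$. Summed over $k$, these equal $-\lambda'Gu$.

Choose $a$ large and $\delta$ small, and then $N$ by Lemma 3, so that the total error is at most $\varepsilon$. These choices depend only on $(K,\varepsilon)$. Taking the supremum over $\lambda$ proves (4). The last claim follows by integrating along the segment from $\theta_0$ to $\theta$, since $g(\theta_0)=0$.

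**Part (ii).** We prove a slightly more general statement, for use below. Suppose that a map $\tilde g$ satisfies (4) with $2\varepsilon$ in place of $\varepsilon$, and that $\|\tilde g(\theta_0)\|\le1$. By Cauchy–Schwarz, $\|G\|\le6K$. For unit $u$ we therefore have
$$
1/K-2\varepsilon\le\|\partial_u\tilde g\|\le7K,\qquad\|\tilde g\|\le8K^2 .
$$
Integration along segments gives
$$
\|\tilde g(\theta)-\tilde g(\theta_0)\|\ge\|\theta-\theta_0\|/(2K). \tag{10}
$$
The second derivative of $\frac12\|\tilde g\|^2$ in direction $u$ is $\|\partial_u\tilde g\|^2+\tilde g'\partial_u^2\tilde g$. It lies between
$$
(1/K-2\varepsilon)^2-16K^2\varepsilon\ge\frac1{2K^2}\qquad\text{and}\qquad49K^2+16K^2\varepsilon\le50K^2 . \tag{11}
$$
Taking $\tilde g=g$ completes the proof. ∎

*Proof of Theorem 2.* For $n=1,2$, consider $\lambda'\partial_u^ng(w,\theta)$ as a function of unit vectors $\lambda,u$ and of $\theta\in\Theta$. By (9) and Condition 3.4, it is bounded by $CH^3$. By (9) up to order three, and polarization for the mixed derivatives, it is Lipschitz with constant $CH^4$.

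A net of mesh $\varepsilon/(CH^4)$ for $(\lambda,u,\theta)$ needs at most $(CH)^{12d}$ points. By Hoeffding's inequality and a union bound, the first two directional derivatives of $\hat g$ are uniformly within $\varepsilon$ of those of $g$, except with probability
$$
4(CH)^{12d}\exp\{-T/(CH^6)\}\le\delta/2 .
$$

Next, $g(w,\theta_0)$ has mean zero. Conditions 3.1(1) and 3.3 give $\mathbb E\|g(w,\theta_0)\|^2\le Cd$. So $\|\hat g(\theta_0)\|\le C\sqrt{d/(\delta T)}$, except with probability $\delta/2$. This bound is at most one when the constant in the sample-size requirement is large enough.

Outside these two events, (10) and (11) hold for $\hat g$, which gives (i). Since $\|\hat g(\hat\theta)\|\le\|\hat g(\theta_0)\|$, (10) yields $\|\hat\theta-\theta_0\|\le4K\|\hat g(\theta_0)\|$, which gives (ii). By (i), the map $\theta\mapsto\theta-\nabla\hat Q(\theta)/(50K^2)$ has Lipschitz constant at most $1-1/(100K^4)$. Projection onto $\Theta$ is nonexpansive, and $\hat\theta$ is a fixed point of the composition. This gives (iii). ∎

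*Proof of Theorem 3.* Let $Y=\log\sum_{j\ge1}e^{y_j}$. Under a random intercept, the total inside share is $\Lambda_{\sigma_0}(Y)$, and it is divided among the products in proportions $e^{y_j-Y}$. Hence $y_j(\sigma^2)=y_j+\Delta(Y,\sigma)$, and
$$
m(z,\theta)=\mu(z,\sigma)\,\iota+W(z)(b_0-b),\qquad\mu(z,\sigma)=\mathbb E[\Delta(Y,\sigma)\mid z]. \tag{12}
$$

**Step 1: construction.** Choose interior points $\sigma_0<\sigma_1<\dots<\sigma_{2n+1}$. Let $\kappa_i=2$ for odd $i$ and $\kappa_i=-1$ for even $i$. Since $z$ has infinite support, there are bounded orthonormal functions $\psi_1(z),\psi_2(z)$ that are orthogonal to every entry of $\iota'W$.

Let $\varphi(y)$ be the vector of functions in Lemma 4, for these points. Its Gram matrix on $[-1,1]$ is nonsingular. Any vector of integrals against $\varphi$ is therefore attained by a linear combination of the entries of $\varphi$, whose sup-norm is at most a constant times the norm of that vector.

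Let $Y^\circ$ be the value of $Y$ under the shocks $\xi^\circ$, and choose $c>0$ with $|Y^\circ|\le c$. For large $M$, we specify the law of $Y$ given $(z,p,\xi^\circ)$. It has atoms at $\pm M$, with nonnegative masses
$$
\frac{cM+(Y^\circ)^2}{2M^2}\pm\frac{Y^\circ}{2M}.
$$
The atoms contribute $Y^\circ$ to the first moment and $cM+(Y^\circ)^2$ to the second. They contribute $O(1/M)$ to the integral of every bounded entry of $\varphi$.

On $[-1,1]$, the law has density $\frac12$ plus a correction. The uniform part contributes nothing to the integrals of $\Delta$ and $\partial_\sigma\Delta$, because these are odd. Choose a correction of size $O(1/M)$ that is orthogonal to $y$ and $y^2$, makes the total mass one, and ensures
$$
\mu(z,\sigma_i)=\kappa_i\psi_1(z)/M\quad(1\le i\le2n+1),\qquad\partial_\sigma\mu(z,\sigma_0)=\psi_1(z)/M . \tag{13}
$$
For large $M$ the density is at least $1/4$. Then $\eta=Y-Y^\circ$ is bounded, with conditional mean zero and conditional variance $cM+1/3$.

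**Step 2: identification.** Let $\mu_l(\sigma)=\mathbb E[\psi_l(z)\mu(z,\sigma)]$. The function $\mu_1$ is real-analytic and not identically zero. So it has a finite set $\mathcal Z$ of zeros other than $\sigma_0$ in the parameter interval, and $\mathcal Z$ contains no $\sigma_i$.

By Lemma 4, there is a bounded function $\vartheta$ on $[-1,1]$ that is orthogonal to $\varphi$ and satisfies $\int\vartheta(y)\Delta(y,\sigma)\,dy=1$ for all $\sigma\in\mathcal Z$. Add $\epsilon\psi_2(z)\vartheta(y)$ to the density. This preserves (13), the mean and variance of $\eta$, and the whole function $\mu_1$. It raises $\mu_2$ by $\epsilon$ on $\mathcal Z$. Choose $\epsilon$ small enough to keep the density positive, and such that $\mu_2$ has no zero in $\mathcal Z$.

If $m(z,\theta)=0$ almost surely, multiplying (12) by $\psi_l\iota'$ and taking expectations gives $\mu_1(\sigma)=\mu_2(\sigma)=0$. Hence $\sigma=\sigma_0$, and then $b=b_0$ by Condition 4.1. The same argument applied to $\nabla m$, with $\mu_1'(\sigma_0)=1/M$, proves nonsingularity. This establishes (i).

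**Step 3: false roots.** If $\mathbb E[A'W]$ has rank below $d-1$, there is a line of solutions at $\sigma_0$. Otherwise, let $\lambda$ span its left null space. By (12), a solution with a given $\sigma$ exists exactly when $\mathbb E[\lambda'A'\iota\,\mu(z,\sigma)]=0$. By (13), this continuous function equals a constant times $\kappa_i$ at $\sigma_i$. It therefore vanishes at every $\sigma_i$, $i\ge1$, or changes sign between each consecutive pair. This proves (ii).

**Step 4: false minima.** Let $q(\sigma)=\min_b\mathcal N(m(\cdot,\theta))$. The minimum is attained, because it is a seminorm distance to a finite-dimensional subspace, and $q$ is continuous. By (13), $q(\sigma_i)=|\kappa_i|\,\bar q$ for some $\bar q\ge0$.

If $\bar q=0$, every $\sigma_i$ gives a global minimizer. If $\bar q>0$, then for each $i=1,\dots,n$ the minimum of $q$ over $[\sigma_{2i-1},\sigma_{2i+1}]$ is attained in the interior of that interval. Pairing each such point with a minimizing $b$ gives $n$ distinct local minimizers. This proves (iii). ∎
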